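# Paying Once for the Branches in Spanning Survivable Network Design

Claude

*Autonomous unpublished manuscript*

## Abstract

A survivable network that must connect all its nodes has two parts. Its core supplies the edge-disjoint paths required between critical nodes, and its branches attach the other nodes to the core. Jain's guarantee charges both parts twice. We ask whether the branches need to be approximated at all. For problems without Steiner nodes, we give a polynomial heuristic that costs at most $2Y+B$, where $Y$ and $B$ are the core and branch costs of any feasible design. The bound holds for arbitrary nonnegative costs and arbitrary requirements, with or without edge duplication. When Steiner nodes are present, the heuristic pays twice for a branch only if its end nearer the core is a Steiner node. For problems without Steiner nodes we also study the *premium* of a design, the amount by which its cost exceeds that of a minimum spanning tree with the critical nodes contracted. A second heuristic approximates the least premium within a factor $16K-8$, where $K$ is the largest requirement. Both analyses use the linear programming relaxation of a directed branch-addition formulation.

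## 1. Introduction

In many networks a few customers need protection against failures, while the rest need only a connection. Protection is hard to optimize, but plain connection is a minimum spanning tree problem. This paper asks how much of the difficulty of the first task must spill over into the second.

We are given a connected undirected graph $G=(N,E)$ with costs $c_e\ge 0$, and a set of *terminals*. Each pair of terminals $i,j$ requires $r_{ij}\ge 1$ edge-disjoint paths, so all terminals must be connected. A terminal is *critical* if one of its requirements is at least two, and *regular* otherwise. The remaining nodes are *Steiner nodes*, and a problem without them is *spanning*. We write $C$ for the set of critical nodes and $K\ge2$ for the largest requirement.

A *design* meets all requirements using at most $\beta_e\in\{1,2,\dots,\infty\}$ copies of each edge $e$. Thus $\beta\equiv1$ forbids edge duplication and $\beta\equiv\infty$ permits it. We assume that a design exists, and let $Z^*$ be the least cost of one. Balakrishnan, Magnanti, and Mirchandani [2000] call this the unitary **multi-connected network with branches (MNB) problem**.

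An edge of a design is a *branch* if its removal cuts some nodes off from every critical node. The other edges, including any bridges that separate critical nodes, form the *core*. Let $Y$ and $B$ be the core and branch costs of an optimal design.

For spanning problems, two general guarantees are available. Iterative rounding (Jain [2001]) gives $2Y+2B$. The Tree Completion heuristic of Balakrishnan et al. first serves the critical nodes and then adds a minimum spanning tree. With Jain's algorithm as its first step, it gives $3Y+B$. Neither bound is below $2Z^*$ when $B\le Y$. *Can one heuristic attain the better coefficient on both parts?*

We show that it can, and then go further.

- For spanning problems, the **Moat Rounding heuristic** costs at most $2Y+B=2Z^*-B$ (Corollary 7). With Steiner nodes, it still pays once for every branch whose end nearer the core is a terminal (Theorem 6).
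- Regular nodes can also lie on the core. Let $Z^T$ be the cost of a minimum spanning tree of $G/C$, the graph with $C$ contracted. Every design for a spanning problem costs at least $Z^T$, and we call the excess its *premium*. For spanning problems, the **Hub heuristic** has premium at most $(16K-8)(Z^*-Z^T)$. With edge duplication it also has a bound independent of $K$, which tends to $Z^*$ as the share of the premium tends to zero (Theorem 10).

These results do not lower the ratio 2 for instances in which every node is critical. That problem remains open even for two-edge-connected spanning subgraphs with general costs (see Hommelsheim and Kollenberg [2026]).

Goemans and Bertsimas [1993] separated the two-connected part of an optimal design from the rest in order to analyze tree heuristics. Balakrishnan et al. turned this idea into a family of formulations. For spanning problems with $K=2$ and edge duplication, their Overlay heuristic already attains $2Y+B$, but its guarantee deteriorates as connectivity levels are added. Arkin and Hassin [2008] solve spanning problems with two critical nodes exactly. Magnanti and Raghavan [2005] study directed formulations. A guarantee that inflates only one part of the objective is familiar from the prize-collecting Steiner tree algorithm of Goemans and Williamson [1995], whereas threshold rounding for higher connectivities (Hajiaghayi et al. [2012]) inflates both parts. We know of no earlier bound of $2Y+B$ for general spanning problems, and of no earlier approximation ratio for their premium.

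Section 2 directs the branch variables of the branch-addition formulation and bounds their cost from below. Section 3 analyzes the two heuristics, and Section 4 concludes.

## 2. Modeling the branches

For $A\subseteq N$, let $\delta(A)$ be the set of edges with exactly one end in $A$. Each edge $ij$ gives two arcs $(i,j)$ and $(j,i)$, and $\delta^-(A)$ is the set of arcs entering $A$. We write $u(F)=\sum_{e\in F}u_e$, $c(u)=\sum_e c_eu_e$, and $t^+=\max\{t,0\}$. A set $A$ *splits* $D$ if it contains some but not all nodes of $D$.

### 2.1 Directed branch-addition formulation

Let $f(A)=\max\{r_{ij}: i\in A\cap C,\ j\in C\setminus A\}$, with $f(A)=0$ if $A$ does not split $C$. The following model is the branch-addition formulation of Balakrishnan et al., with directed branch variables.

**Problem [DBRANCH]:**

$$\min\ \sum_{e=ij\in E}c_e\,(y_e+b_{ij}+b_{ji}) \tag{2.1}$$

subject to:

$$y(\delta(A))\ge f(A)\quad\text{for all } A\subseteq N, \tag{2.2}$$

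$$b(\delta^-(S))+\tfrac12\,y(\delta(S))\ge1\quad\text{for all } S\subseteq N\setminus C\text{ containing a regular node}, \tag{2.3}$$

$$y_e+b_{ij}+b_{ji}\le\beta_e\ \text{ for all } e=ij\in E,\qquad y,b\ge0\text{ and integer}. \tag{2.4}$$

Let $L$ be the optimal value of its linear programming relaxation. Maximum flow computations separate the constraints, so the relaxation is solvable in polynomial time.

**Proposition 1.**

*Every design gives a solution of [DBRANCH] in which $y$ is its core and $b$ consists of its branches, directed away from $C$. In particular, $L\le Z^*$.*

**Proof:**

A simple path between critical nodes uses no branch, so (2.2) holds. For $S$ as in (2.3), take a simple path in the design from $C$ to a regular node of $S$, and let $e$ be its first edge entering $S$. If $e$ is a branch, it is directed into $S$. Otherwise $e$ lies on a cycle or on a path between two critical nodes. That cycle or path belongs to the core and crosses $\delta(S)$ at least twice. ♦

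### 2.2 Moats

We use the growth process of Agrawal, Klein, and Ravi [1995] and Goemans and Williamson [1995]. Initially the *clusters* are $C$ and the single nodes outside $C$. A cluster is *active* if it contains a terminal. Each active cluster $S$ raises a variable $\omega_S$ from zero at unit rate. The *load* of an edge $e$ is the sum of $\omega_S$ over all past and present clusters with $e\in\delta(S)$.

When the load reaches the cost on an edge joining two clusters, at least one of them active, we merge the clusters and put the edge in a set $U$. Ties are processed one at a time. The process ends with a single cluster, and $U$ is then a spanning tree of $G/C$. No load ever exceeds the cost, and every inactive cluster is a single Steiner node.

A *moat* is a set disjoint from $C$ that is an active cluster at some stage. The letter $M$ always denotes a moat. The moats form a laminar family, and the set $U[S]$ of edges of $U$ inside a moat $S$ is a spanning tree of $S$. Let $h(S)$ be the time at which $S$ is formed, and let $d(v)$ be the time at which $v$ first lies in an active cluster. Then

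$$\sum_{M\subsetneq S,\ v\in M}\omega_M=h(S)-d(v)\quad\text{for every moat } S\text{ and every } v\in S. \tag{2.5}$$

In a spanning problem all clusters are active, and the process is Kruskal's algorithm on $G/C$. At a time $\tau$ between merges, the clusters are the components formed in $G/C$ by the edges cheaper than $2\tau$. The number of moats at that time equals the number of edges of $U$ costing more than $2\tau$. Integrating gives

$$Z^T=2\sum_M\omega_M\quad\text{for spanning problems}. \tag{2.6}$$

For an arc vector $b$, let $B_1(b)$ be its cost on the arcs that leave terminals, and $B_0(b)$ its cost on the arcs that leave Steiner nodes.

**Proposition 2.**

*Every solution $(y,b)$ of the relaxation of [DBRANCH] satisfies*

$$2\sum_M\omega_M\bigl(1-\tfrac12y(\delta(M))\bigr)^+\le B_1(b)+2B_0(b).$$

**Proof:**

By (2.3), the left side is at most $\sum_{(i,j)}2\ell_{ij}b_{ij}$, where $\ell_{ij}$ is the sum of $\omega_M$ over the moats that $(i,j)$ enters. Since loads do not exceed costs, $\ell_{ij}\le c_{ij}$.

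Now let $i$ be a terminal, and let $\tau$ be the time at which $i$ and $j$ first share a cluster. The clusters containing $i$ contribute $\tau$ to the load of $ij$, so $\tau+\ell_{ij}\le c_{ij}$. Also $\ell_{ij}\le\tau$. Hence $2\ell_{ij}\le c_{ij}$. ♦

## 3. Worst-case Analysis of the Heuristics

### 3.1 Preliminaries

We use three published results. For the last two, consider a multigraph in which some nodes are designated *hubs*, with integer requirements $r'_{ij}$ between nodes that are not hubs. Paths are *hub-disjoint* if they share no edge and no hub. (This notion is usually called element connectivity.) We write $y(A:A')$ for the weight of the edges between $A$ and $A'$.

**(R1)** (Jain [2001].) Given integer pairwise requirements, let $f'(A)$ be the largest requirement across $\delta(A)$. Let $g\ge0$ be an integer edge vector, and let $E'\subseteq E$. Every nonzero extreme point of

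$$\{y\in\mathbb R^{E'}: 0\le y\le\beta,\ (g+y)(\delta(A))\ge f'(A)\text{ for all }A\}$$

has a coordinate of at least $\frac12$. For nonnegative costs, any point of this polyhedron can be replaced in polynomial time by an integer point costing at most twice as much.

**(R2)** (Fleischer, Jain, and Williamson [2006]; see also Chekuri and Rukkanchanunt [2016].) Suppose $0\le y\le\beta$ and

$$y(A:A')\ge r'_{ij}-|\Gamma| \tag{3.1}$$

for every partition $(A,\Gamma,A')$ of the nodes in which $\Gamma$ consists of hubs, $i\in A$, and $j\in A'$. For nonnegative costs, one can find in polynomial time an integer vector $0\le x\le\beta$ that provides $r'_{ij}$ hub-disjoint paths for every pair and costs at most twice as much as $y$.

As usual, bounds larger than one are handled in (R1) and (R2) by first buying the integer parts.

**(R3)** (Chekuri and Korula [2014].) For any edge joining two hubs, either deleting it or contracting it to a single hub preserves the maximum number of hub-disjoint paths for all pairs of nodes that are not hubs.

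For $D\supseteq C$, let $f_D(A)=\max\{f(A),1\}$ if $A$ splits $D$, and $f_D(A)=0$ otherwise. This function adds the requirement that $D$ be connected. Note that $f_C=f$.

**Lemma 3.**

*Suppose $u\ge0$ satisfies $u(\delta(A))\ge f_D(A)$ for all $A$, and let $X$ be disjoint from $D$. For any $A$, let $o(A,X)$ be the $u$-weight of the edges of $\delta(A)$ with no end in $X$. Then*

$$f_D(A)\le o(A,X)+\tfrac12u(\delta(X)).$$

*In particular, if $A$ is tight, meaning $u(\delta(A))=f_D(A)$, then the edges of $\delta(A)$ with an end in $X$ weigh at most $\frac12u(\delta(X))$ in total.*

**Proof:**

The sets $A\cup X$ and $A\setminus X$ both have requirement $f_D(A)$. Each edge of $\delta(X)$ lies in exactly one of their two cuts, and each edge inside $X$ lies in neither. The two cut values therefore add up to $2\,o(A,X)+u(\delta(X))$. ♦

### 3.2 Paying once for the branches: Moat Rounding heuristic

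Tree Completion chooses its core without regard to the regular nodes. We instead reward a fractional core for crossing moats, by minimizing

$$\Phi_0(y)=2c(y)+2\sum_M\omega_M\bigl(1-y(\delta(M))\bigr)^+. \tag{3.2}$$

Because $\Phi_0$ has breakpoints, a minimizer need not be an extreme point of the cut polyhedron, and (R1) does not apply to it. The heuristic removes each breakpoint that it meets, at no cost.

#### 3.2.1 The heuristic

The heuristic maintains three objects:

- a set $D\supseteq C$ of nodes that it has promised to connect;
- a family of disjoint *frozen* moats, each either contained in $D$ (*committed*) or disjoint from $D$ (*pending*);
- an integer vector $x$ of *bought* edges, each with both ends in $D$ and not inside a frozen moat.

Let $g$ be $x$ plus one copy of $U[S]$ for each frozen moat $S$. An edge is *open* if it is neither bought nor inside a frozen moat. Vectors $y$ are indexed by the open edges and are zero elsewhere. Define

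$$P=\{y: 0\le y\le\beta,\ (g+y)(\delta(A))\ge f_D(A)\text{ for all }A\},$$

$$P'=\{y\in P: y(\delta(S))\le1\text{ for every pending moat }S\}.$$

For a bought or open edge $e$, let $\tilde c_e$ be $c_e$ plus $d(v)$ for each end $v$ of $e$ that lies in a committed moat. (In a spanning problem, $\tilde c=c$.) Put $\kappa_S=2\sum_{M\subsetneq S}\omega_M-2h(S)$, and define the potential

$$\Phi(y)=\tilde c(x)+2\tilde c(y)+\sum_{S\text{ committed}}\kappa_S+2\sum_{M\cap D=\emptyset}\omega_M\bigl(1-y(\delta(M))\bigr)^+. \tag{3.3}$$

**Step 1:** Grow the moats. Start with $D=C$, $x=0$, and no frozen moat, so that $\Phi=\Phi_0$.

**Step 2:** Find the point $y\in P'$ that lexicographically minimizes $(\Phi(y),y_1,y_2,\dots)$. Apply the first of the following rules that is applicable, and repeat. If none applies, go to Step 3.

- *Freeze.* If a moat $S$ is disjoint from $D$, is not contained in a frozen moat, and has $y(\delta(S))\le1$, freeze $S$ in place of any frozen moats inside it.
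- *Commit.* If a pending moat $S$ has $y(\delta(S))=1$, add its nodes to $D$.
- *Round.* If an open edge $e$ has $y_e\ge\frac12$, set $x_e=\lceil y_e\rceil$ and add the ends of $e$ to $D$.

**Step 3:** Let $W'$ consist of the edges of $U$ that merged two clusters at least one of which is disjoint from $D$. Let $W$ be $W'$ together with the trees $U[S]$ of the committed moats. While some Steiner node meets no bought edge and exactly one edge of $W$, remove that edge from $W$. Output $x$ together with $W$.

Each moat is frozen at most once and committed at most once, and each edge is rounded at most once. Each minimization is a sequence of linear programs with polynomial separation. The heuristic therefore runs in polynomial time.

#### 3.2.2 Worst-case analysis

**Proposition 4.**

*After each rule, the restriction of $y$ to the remaining open edges lies in the new $P'$, and its potential has not increased. When no rule applies, $y=0$.*

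**Proof:**

Write $u=g+y$. Since $\sum_{M:\,e\in\delta(M)}\omega_M\le c_e\le\tilde c_e$, the function $\Phi$ is nondecreasing in every coordinate. By the lexicographic choice of $y$, each open edge with $y_e>0$ therefore lies in a tight cut. Also, no edge of $g$ leaves a moat $S$ that is pending or eligible for Freeze, so $u(\delta(S))=y(\delta(S))$ for such $S$.

*Freeze.* The rule replaces the capacity inside $S$ by the tree $U[S]$. Cuts that do not split $S$ keep their values. If $A$ splits $S$, its new cut value is at least $o(A,S)+1$, which is at least $f_D(A)$ by Lemma 3. Setting $y$ to zero inside $S$ does not increase $\Phi$.

*Commit.* For feasibility, we must show that $u(\delta(X))\ge1$ whenever $X$ is disjoint from $D$ and meets $S$. Suppose not, and take an inclusion-minimal such $X$ with $u(\delta(X))<1$. No edge of $U[S]$ lies in $\delta(X)$, so $S\subseteq X$. Since $u(\delta(S))=1$, some edge $e\in\delta(S)$ with $y_e>0$ has both ends in $X$.

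Let $A$ be tight with $e\in\delta(A)$. By Lemma 3, the edges of $\delta(A)$ with an end in $X$ weigh less than $\frac12$, so none belongs to $U[S]$. After complementing $A$ if necessary, we have $S\subseteq A$. Now $u(\delta(A\cup X))\ge f_D(A)=u(\delta(A))$, and submodularity gives

$$u(\delta(A\cap X))\le u(\delta(X))+u(\delta(A))-u(\delta(A\cup X))<1.$$

The set $A\cap X$ contains $S$ but misses one end of $e$. This contradicts the minimality of $X$.

For the potential, let $v_e$ be the end in $S$ of an edge $e\in\delta(S)$. Committing $S$ adds $\kappa_S+2\sum_{e\in\delta(S)}y_e\,d(v_e)$ to $\Phi$. It removes the nonnegative terms of all moats that meet $S$. No open edge lies inside $S$, so by (2.5) the removed terms total at least

$$2\sum_{M\subsetneq S}\omega_M\bigl(1-y(\delta(M))\bigr)=2\sum_{M\subsetneq S}\omega_M-2\sum_{e\in\delta(S)}y_e\bigl(h(S)-d(v_e)\bigr).$$

Since $y(\delta(S))=1$, this equals the amount added.

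*Round.* Let $X$ be disjoint from $D$ and contain an end of $e$. Lemma 3, applied to a tight cut containing $e$, gives $u(\delta(X))\ge2y_e\ge1$. So the requirements for the enlarged $D$ are met. The same inequality shows that no end of $e$ lies in a pending moat, since Commit would otherwise have applied. Pending moats thus stay disjoint from $D$. Finally, $\lceil y_e\rceil\le\min\{2y_e,\beta_e\}$, and each moat term of $\Phi$ is unchanged or removed.

*Termination.* Suppose no rule applies, and let $M$ be disjoint from $D$. If $M$ lies in a pending moat $S$, then $y(\delta(M))\le y(\delta(S))<1$. Otherwise $y(\delta(M))>1$. Hence, near $y$, the function $\Phi$ is affine and $P'$ coincides with $P$. The lexicographic minimizer $y$ is then an extreme point of $P$. All its coordinates are below $\frac12$, so $y=0$ by (R1). ♦

The next proof adapts the degree count of Goemans and Williamson [1995].

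**Proposition 5.**

*Step 3 outputs a design that costs at most the final potential $\Phi(0)$.*

**Proof:**

*Feasibility.* Since $0\in P$, the network $g$ meets the critical requirements and connects $D$. The trees of pending moats are separate components of $g$ and can be dropped. By induction over the merges, $W'$ spans each cluster disjoint from $D$, and joins each node of every other cluster to $D$. Removing Steiner leaves preserves all connections between terminals. No edge of $W$ is bought, so the bounds $\beta$ hold.

*Cost.* Fix a time $\tau$ between merges. Let $J$ be the graph whose vertices are the clusters at time $\tau$ and whose edges are the edges of the final $W$ that join different clusters. Since $W\subseteq U$, the graph $J$ is a forest. Each edge of $W$ has load equal to its cost, so $c(W)$ is the integral over $\tau$ of the total degree in $J$ of the active clusters.

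Call a committed moat $S$ *unfinished* if $h(S)>\tau$. Such a moat is a union of current clusters. A *base* is either an unfinished moat, or a current cluster that meets $D$ and lies in no unfinished moat.

We claim that no component of $J$ meets two bases. Otherwise, take a shortest path in $J$ between different bases. Its interior clusters are disjoint from $D$, and every edge of $J$ outside $W'$ lies within one base. So the path uses only edges of $W'$. Consider the last of these edges to enter $U$. Each of the two clusters that it merged contains an end of the path and hence meets $D$. This contradicts the definition of $W'$.

Let $p$ be the number of unfinished moats and $q$ the number of other bases. Let $m$ count the current moats that are disjoint from $D$ or lie in an unfinished moat. *Mark* these $m$ clusters and the $q$ other bases. Every active cluster is marked. Every base contains a marked cluster, so at least $p+q$ components of $J$ contain one.

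An unmarked leaf of $J$ is a Steiner node $v$ with $d(v)>\tau$. It meets a bought edge, since it survived the pruning. It thus belongs to $D$ and, being unmarked, to a committed moat. Let $\ell$ be the number of unmarked leaves. The definition of $\tilde c$ gives $\int\ell\,d\tau\le\tilde c(x)-c(x)$.

In a tree with $k\ge1$ marked vertices and $\ell'$ unmarked leaves, the marked vertices have total degree at most $2(k-1)+\ell'$. The active clusters therefore have total degree at most

$$2(m+q)-2(p+q)+\ell=2m-2p+\ell.$$

Integrating over $\tau$ yields

$$c(W)\le2\sum_{M\cap D=\emptyset}\omega_M+\sum_{S\text{ committed}}\kappa_S+\tilde c(x)-c(x)=\Phi(0)-c(x).\qquad ♦$$

**Theorem 6.**

*For every unitary MNB problem, the Moat Rounding heuristic finds in polynomial time a design whose cost $Z^{MR}$ satisfies*

$$Z^{MR}\le2c(y)+B_1(b)+2B_0(b)$$

*for every solution $(y,b)$ of the linear programming relaxation of [DBRANCH].*

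**Proof:**

The vector $y$ lies in the initial $P'$, so Propositions 4 and 5 give $Z^{MR}\le\Phi_0(y)$. Since $(1-t)^+\le(1-t/2)^+$ for $t\ge0$, Proposition 2 bounds the sum in (3.2). ♦

Combining this theorem with Proposition 1 answers the question of Section 1.

**Corollary 7.**

*For spanning problems, $Z^{MR}\le2Y+B$, where $Y$ and $B$ are the core and branch costs of any design. In particular, $Z^{MR}\le2Z^*-B$ when $B$ is the branch cost of an optimal design.*

With Steiner nodes, a coefficient of one on all branches is impossible unless P = NP, because problems with a core of zero cost include the Steiner tree problem. The next example concerns the coefficient of the core.

**Example 1.** Take a cycle of $n$ unit-cost edges, and attach to each of its nodes a separate triangle of zero-cost edges. Let $r_{ij}=2$ within each triangle and $r_{ij}=1$ otherwise. Setting $y=\frac12$ on the cycle, $y=1$ on the triangles, and $b=0$ gives a fractional solution of cost $n/2$. Every design costs at least $n-1$. So the coefficient of $c(y)$ in Theorem 6 cannot be reduced, even for spanning problems. ♦

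### 3.3 Approximating the premium: Hub heuristic

Throughout this subsection the problem is spanning. Corollary 7 saves nothing when all regular nodes lie on the core. We now pay only once for the whole of $Z^T$, at the price of a larger factor on the remainder.

The idea is to contract each moat that carries roughly one path or less, and to let only one path of each pair pass through it. By (R3), the edges among the contracted moats can then be reduced to a forest. Part of the cost of this forest is charged to $Z^T$.

#### 3.3.1 The heuristic

The heuristic has a rational parameter $0<\eta\le\frac12$. Split each requirement between critical nodes as

$$r_{ij}=r'_{ij}+r''_{ij},\qquad r''_{ij}=\bigl\lceil\eta(r_{ij}-1)-\tfrac12\bigr\rceil. \tag{3.4}$$

Since $0\le\lceil t-\frac12\rceil\le2t$ for $t\ge0$, we have $0\le r''_{ij}\le2\eta\,r_{ij}\le r_{ij}$. If $\eta=1/(2K-2)$, then $r''=0$. We allow other values of $\eta$ only when $\beta\equiv\infty$.

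**Step 1:** Find an optimal solution $(y,b)$ of the relaxation of [DBRANCH], and put $z_M=\frac12y(\delta(M))$. The *hubs* are the maximal moats with $z_M\le1+\eta$. Let $a(v)$ be the time at which the hub containing $v$ merges into a larger cluster, with $a(v)=0$ if $v$ lies in no hub. Contract each hub, and give each remaining edge $e=ij$ the cost

$$\hat c_e=c_e-2\min\{a(i),a(j)\}.$$

**Step 2:** Apply (R2) to the vector $\hat y=\min\{2y,\beta\}$, with costs $\hat c$ and requirements $r'$. Apply (R3) to the resulting network, discarding loops, until no edge joins two hubs. Undo the contractions made by (R3), and let $x$ be the vector of edges that were not deleted or discarded. The edges of $x$ between hubs form a forest.

**Step 3:** In $G$, take $x$ and the trees $U[S]$ of all hubs $S$. Contract these edges and the set $C$, and add a minimum spanning tree of the resulting graph.

**Step 4:** If $r''\ne0$, apply (R1) to $2\eta y$ and add the resulting network for the requirements $r''$.

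The ends of an edge $e=ij$ share a cluster by time $c_e/2$. If $e$ is not inside a hub, it follows that

$$2\max\{a(i),a(j)\}\le c_e. \tag{3.5}$$

In particular, $\hat c\ge0$.

#### 3.3.2 Worst-case analysis

**Proposition 8.**

*The vector $\hat y$ satisfies (3.1), and*

$$\hat c(\hat y)\le4(1+1/\eta)(L-Z^T).$$

**Proof:**

Consider an inequality (3.1) with $k=r'_{ij}-|\Gamma|\ge1$. Lemma 3, with $X$ the union of the hubs in $\Gamma$, gives $r_{ij}\le y(A:A')+(1+\eta)|\Gamma|$. Since $|\Gamma|\le r_{ij}-1$, we obtain from (3.4)

$$y(A:A')\ge k+r''_{ij}-\eta(r_{ij}-1)\ge k-\tfrac12.$$

We now double, as in the knapsack-cover argument of Carr et al. [2000]. Let $k'$ be the sum of $\beta_e$ over the edges between $A$ and $A'$ with $2y_e>\beta_e$. If $k'\ge k$, the inequality holds. Otherwise $k-k'\ge1$, and the other edges have $y$-weight at least $k-k'-\frac12\ge\frac12(k-k')$. So again $\hat y(A:A')\ge k$.

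For the cost, let $c'_e=c_e-\sum_{M:\,e\in\delta(M)}\omega_M\ge0$. Proposition 2 and (2.6) give

$$L-Z^T\ge c(y)-2\sum_M\omega_M\min\{1,z_M\}=c'(y)+2\sum_M\omega_M(z_M-1)^+. \tag{3.6}$$

Call a moat *outer* if it lies in no hub. An outer moat has $z_M>1+\eta$, and hence $z_M\le(1+1/\eta)(z_M-1)$. Let $e=ij$ be an edge that is not inside a hub. The moats that contain $i$ and are not outer have total weight $a(i)$, and none contains $j$. The same holds with $i$ and $j$ exchanged. Using (3.5),

$$\hat c_e\le2\bigl(c_e-a(i)-a(j)\bigr)=2c'_e+2\sum_{M\text{ outer}:\ e\in\delta(M)}\omega_M.$$

Multiplying by $y_e$, summing, and applying (3.6) gives

$$\hat c(y)\le2c'(y)+4\sum_{M\text{ outer}}\omega_Mz_M\le2(1+1/\eta)(L-Z^T).$$

The claim follows because $\hat y\le2y$. ♦

**Proposition 9.**

*The network built in Step 3 respects the bounds $\beta$, meets the requirements $r'$, joins every node to $C$, and costs at most $Z^T+\hat c(x)$.*

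**Proof:**

Each hub left after the applications of (R3) corresponds to a tree in the network. Hub-disjoint paths therefore expand to edge-disjoint paths in $G$. The tree added in Step 3 joins every node to $C$. That tree, the hub trees, and $x$ use different edges, so the bounds hold.

Let $Q$ be the multiset of edges in $x$ and in the hub trees. Fix a time $\tau$ such that $2\tau$ is not an edge cost. Let $m$ be the number of moats at that time, so there are $m+1$ clusters. Contract these clusters, and let $s$ be the size of a largest forest of $Q$ in the contracted graph. By Kruskal's rule, the tree added in Step 3 has exactly $m-s$ edges costing more than $2\tau$.

Call a hub *alive* if its nodes have $a(v)>\tau$. An alive hub $S$ is a union of current clusters, and the edges of $U[S]$ costing more than $2\tau$ form a tree on these clusters. A hub that is not alive has no such edges. The edges of $x$ between alive hubs form a forest on those hubs. Together, these two kinds of edges form a forest in the contracted graph, so they number at most $s$.

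Every other edge of $Q$ costing more than $2\tau$ is an edge $ij$ of $x$ with

$$2\min\{a(i),a(j)\}\le2\tau<c_{ij}. \tag{3.7}$$

So the number of edges of the whole network that cost more than $2\tau$ is at most $m$ plus the number of edges of $x$ satisfying (3.7). Integrating with respect to $2\tau$ and using (2.6) gives the bound. ♦

**Theorem 10.**

*For spanning problems, the Hub heuristic finds in polynomial time a design whose cost $Z^{H}$ satisfies the following bounds.*

*(i) With any bounds $\beta$, and $\eta=1/(2K-2)$,*

$$Z^{H}-Z^T\le(16K-8)(L-Z^T)\le(16K-8)(Z^*-Z^T).$$

*(ii) With $\beta\equiv\infty$, and any rational $0<\eta\le\frac12$,*

$$Z^{H}-Z^T\le8(1+1/\eta)(L-Z^T)+4\eta L.$$

**Proof:**

By (R2) and Proposition 8, $\hat c(x)\le8(1+1/\eta)(L-Z^T)$. In case (i) we have $r'=r$ and $1+1/\eta=2K-1$, so Propositions 9 and 1 give the result. In case (ii), the vector $2\eta y$ satisfies the cut constraints for $r''$. Step 4 therefore supplies the missing paths at a cost of at most $4\eta\,c(y)\le4\eta L$. ♦

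For $K=2$, part (i) approximates the premium within a factor of 24. Part (ii) does not depend on the requirements. For rational $0<\varepsilon\le1$, taking $\eta=\varepsilon/8$ gives $Z^H\le(1+\varepsilon)Z^*$ whenever $Z^*-Z^T\le\varepsilon^2Z^*/142$.

**Example 2.** Tree Completion does not approximate the premium, even with an exact first step. Let $s$ and $t$ be the only critical nodes, with $r_{st}=2$. Join them by two disjoint paths of $n$ unit-cost edges through regular nodes, and by two parallel edges of cost $n-1$. Then $Z^T=2n-2$, and the two paths form a design with premium 2. Tree Completion chooses the parallel edges first and incurs a premium of $2n-2$. ♦

**Example 3.** Theorem 10(i) fails, unless P = NP, if the premium is measured from a minimum spanning tree of $G$ instead of $G/C$. Take $k\ge2$ copies of an instance of the Hamiltonian $s$–$t$ path problem, and form a ring by joining each copy of $t$ to the next copy of $s$. Use unit costs, $\beta\equiv1$, and $r_{ij}=2$ for all pairs. If the path exists, some design exceeds a spanning tree by one edge. If it does not, every design has a node of degree at least three in each copy, and so exceeds a spanning tree by more than $k/2$ edges. Since $k$ is arbitrary, no constant ratio is possible. ♦

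## 4. Conclusions

Connectivity splitting was introduced to strengthen formulations and to sharpen the analysis of simple heuristics. We have shown that the same split can guide the rounding itself. In spanning problems, the factor 2 of iterative rounding can be confined to the core. For bounded requirements, the approximation error can instead be confined to a constant multiple of the premium.

Three questions remain open. First, we count bridges between critical nodes as part of the core, and do not know whether they too can be paid for once. Second, we do not know whether branches leaving Steiner nodes admit a coefficient below 2 while the core keeps the coefficient 2. Third, the dependence on $K$ in Theorem 10(i) comes only from adding up small overloads on the hubs of a cut. We have no example showing that this dependence is necessary.
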